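# Deep neural networks of polylogarithmic size regularize severely ill-posed inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the size at which an expanding deep ReLU network can satisfy the discrepancy principle for a severely ill-posed problem. Zhu, Wang and Zhang proved weak convergence of expanding networks, with a terminal size bounded by a power of the inverse noise level. We modify their objective and obtain strong convergence. For exponentially smoothing operators, we prove that a polylogarithmic architecture with all parameters in $[-1,1]$ suffices, even if the solution is only square integrable. The bound is sharp up to constants for every ratio of width to depth, and smoother solutions are recovered at the optimal rate. For two-dimensional backward heat conduction with noise level $\delta$, the product of width and depth drops from $O(\delta^{-1}\log^2(1/\delta))$ to the optimal order $\sqrt{\log(1/\delta)}$.

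## 1 Introduction

Deblurring an image, recovering an initial temperature and identifying a conductivity all lead to an operator equation

$$A(f)=g, \tag{1}$$

where $A:\mathcal X_1\to\mathcal Y$ acts between Banach spaces. The solution $f^\dagger$ has to be estimated from data $g^\delta$ with $\|g^\delta-g\|_{\mathcal Y}\le\delta$. Since it does not depend continuously on the data, a regularization method is needed [1].

One approach represents the unknown by a neural network fitted to the single observation $g^\delta$. It was popularized by the deep image prior [2] and has been analyzed through network architecture [3], early stopping [4] and Tikhonov regularization on compact network classes [5]. The last work proves strong convergence in Hilbert spaces under a priori parameter choices. In [6], the width of a shallow network is selected by the discrepancy principle.

The closest work is that of Zhu, Wang and Zhang [7], who expand both the width $N$ and the depth $L$. They assume that $A$ is locally $\theta$-Hölder continuous and that $f^\dagger$ can be approximated in $\mathcal X_1$ with a known error $\mathcal E_{N,L}$. Their main result [7, Theorem 3] gives weak convergence in $\mathcal X_1$, and termination once $\mathcal E_{N,L}^\theta$ is of order $\delta$.

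Better approximation rates cannot change the nature of this bound. On classes of finite smoothness, the optimal rates are algebraic in $NL$ up to logarithms [8, 9, 10], so the resulting size remains a power of $1/\delta$. Yet the experiments in [7] stop at very small networks, and the forward operators in two of the three experiments are exponentially smoothing. This suggests the following question: *what architecture is necessary and sufficient when the smoothing of the operator is taken into account?*

Economical discretization of severely ill-posed problems by linear subspaces is well understood [11, 12]. Emulating smooth basis functions by networks does not answer the question, however. Approximating even $x^2$ to accuracy $\delta$ requires $L\log N\gtrsim\log(1/\delta)$ [13], which can exceed the entire optimal budget. We therefore approximate $f^\dagger$ only coarsely, and then correct the finitely many moments that the operator can detect.

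Our contributions are the following.

- We give a single-phase expanding algorithm that requires accurate approximation only in the data space. It covers the setting of [7] and, with a suitable weight, converges strongly in uniformly convex spaces (Theorem 2).
- For exponentially smoothing operators that resolve $n(\delta)$ modes above the noise level, we prove that the terminal architecture satisfies
$$N^2L\,\big(\log(1/\delta)+L\log N\big)\lesssim n(\delta)\log(1/\delta). \tag{2}$$
Here $n(\delta)$ is polylogarithmic and the parameter radius is $1$. The error rate adapts to unknown smoothness (Theorem 3(a), (b)).
- We prove the reverse of (2) for almost every solution in an explicit random family and for every method with bounded outputs that fits the data to the noise level. Even with unrestricted weights, $NL\gtrsim\sqrt{n(\delta)}$ is necessary (Theorem 3(c)).

Section 2 states the approximation and covering results. Section 3 contains the algorithm and its analysis, Section 4 treats the three model problems of [7], and Section 5 concludes. The results of Section 2 are proved in the appendices.

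## 2 Preliminaries

### 2.1 Notation

Let $\Omega=(0,1)^d$ with $d\ge2$, and let $1<p<\infty$ have conjugate exponent $p'$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and $W^{s,p}$, $s\ge0$, for the Sobolev–Slobodeckij spaces on $\Omega$, with $H^s=W^{s,2}$. The space $W^{1,p}$ carries its usual uniformly convex norm. The symbols $\lesssim$ and $\asymp$ hide constants that are independent of the noise level and of all discretization parameters. Throughout,

$$\sigma(t)=t_+=\max\{t,0\},\qquad \ell=\log(1/\delta).$$

### 2.2 Deep neural networks with bounded parameters

For $r\in(0,\infty]$, let $\mathcal N(N,L,r)$ be the set of functions on $\overline\Omega$ realized by ReLU networks with at most $L$ hidden layers, at most $N$ neurons per hidden layer, and all weights and biases of modulus at most $r$. For $N\ge2$ and $b>0$, define the *capacity*

$$\mathcal C_b(N,L)=N^2L\Big(1+\frac{L\log N}{b+\log N}\Big). \tag{3}$$

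It measures how many coefficients the architecture can store with accuracy $e^{-b}$. The capacity increases with $N$ and $L$, decreases with $b$, and lies between $N^2L$ and $2N^2L^2$. Changing $N$, $L$ or $b$ by a bounded factor changes it by a bounded factor.

### 2.3 Approximation theorems

A *test family* is a sequence of finite-dimensional spaces $V_M\subset C^1(\overline\Omega)$, $M\ge1$, such that for some constant $B$

$$\big\|\big(\sqrt{x_i(1-x_i)}+M^{-1}\big)\partial_iv\big\|_{p'}\le BM\|v\|_{p'},\qquad v\in V_M,\ 1\le i\le d. \tag{4}$$

Trigonometric and algebraic polynomials are the model cases; see Section 4. The moments of $u\in L^p$ are measured by the seminorm

$$|u|_M=\sup\Big\{\int_\Omega uv:\ v\in V_M,\ \|v\|_{p'}\le1\Big\}.$$

For $p=2$ it equals $\|P_Mu\|_2$, where $P_M$ is the orthogonal projection onto $V_M$.

**Theorem 1 (Moment-preserving approximation).** *Fix a test family. There is a constant $C_*$, and for each $s\ge0$ a constant $n_s\ge2$, with the following property. For every $f\in W^{s,p}$ there are numbers $\varepsilon_M\to0$ such that, whenever $M$ is sufficiently large and*

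$$b\ge\log(2M),\qquad N,L\ge n_s,\qquad \mathcal C_b(N,L)\ge C_*M^d,$$

*some $\phi\in\mathcal N(N,L,1)$ satisfies*

$$\|f-\phi\|_p\le\varepsilon_MM^{-s},\qquad |f-\phi|_M\le e^{-b}\varepsilon_MM^{-s}. \tag{5}$$

*If $s\ge2$, then also $\|f-\phi\|_{W^{1,p}}\le\varepsilon_M$. The threshold for $M$ and $\sup_M\varepsilon_M$ are bounded on bounded subsets of $W^{s,p}$.*

Thus, once $N^2L\ge C_*M^d$, the moment error can be made arbitrarily small without enlarging the network. The proof is in Appendix A.

The lower bounds use the following covering estimates. We write $[\phi]_T$ for $\phi$ truncated to $[-T,T]$.

**Lemma 1 (Covering numbers).** *Let $N\ge2$, $T\ge1$ and $0<\epsilon<1/2$. Then, with $C=C(d)$:*

*(i) $\mathcal N(N,L,1)$ has an $\epsilon$-net in $L^2$ of log-cardinality at most $CN^2L(L\log N+\log(1/\epsilon))$;*

*(ii) $\{[\phi]_T:\phi\in\mathcal N(N,L,\infty)\}$ has one of log-cardinality at most $CN^2L^2\log(NLT/\epsilon)$.*

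Part (i) is the upper bound in [14, Theorem 2.1]. Part (ii) follows from standard counting arguments, given in Appendix B.

## 3 A general framework of expanding neural network methods

### 3.1 Assumptions

The first two assumptions describe the general setting.

**Assumption 1 (Forward operator and regularizer).** The space $\mathcal X_1$ is reflexive and contains all networks. The operator $A$ is sequentially weak-to-weak continuous. The functional $\mathcal R:\mathcal X_1\to[0,\infty]$ is coercive and sequentially weakly lower semicontinuous. Among the solutions of (1), $f^\dagger$ is the unique minimizer of $\mathcal R$.

**Assumption 2 (Approximability in the data space).** We are given classes $\mathcal N_k=\mathcal N(N_k,L_k,r_k)$ and positive weights $\beta_k\downarrow0$. There exist $\phi_k\in\mathcal N_k$ for which

$$e_k:=\beta_k^{-1}\big(\|A(\phi_k)-g\|_{\mathcal Y}-\beta_k\big)_++\mathcal R(\phi_k)+\beta_k \tag{6}$$

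has a finite supremum $E$. Neither $\phi_k$ nor $E$ needs to be known.

The next assumption quantifies the smoothing of $A$.

**Assumption 3 (Smoothing).** Let $\mathcal X_1=W^{m,p}$ with $m\in\{0,1\}$, let $\mathcal R=\|\cdot\|_{\mathcal X_1}^2$, and let $f^\dagger\in W^{s,p}$ for a given $s\ge2m$. There are a test family and constants $\theta\in(0,1]$ and $L_A,\eta>0$ such that

$$\|A(f)-g\|_{\mathcal Y}\le L_A\big(\omega_M\|f-f^\dagger\|_p+|f-f^\dagger|_M\big)^\theta \tag{7}$$

for all $M$ and all $f$ with $\|f-f^\dagger\|_{\mathcal X_1}\le\eta$. The sequence $\omega_M$ and the associated *resolution* $M(\delta)$ have one of two forms.

- **(E)** $\omega_M=e^{-c_1\lambda(M)}$ with $\lambda(M)=M^\gamma(\log eM)^\nu$, where $c_1,\gamma>0$ and $\nu\ge0$. We set $M(\delta)=(\ell/(\log\ell)^\nu)^{1/\gamma}$.
- **(P)** $\omega_M=M^{-a}$, where $a\ge0$ and $a+s>0$. We set $M(\delta)=\delta^{-1/(\theta(a+s))}$.

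Our main interest is the exponential case (E). There $m=s=0$ is allowed, and $\lambda(M)\asymp\ell$ is equivalent to $M\asymp M(\delta)$. For rates and lower bounds we also need a converse to (7).

**Assumption 4 (Stability of the low modes).** We are in case (E) with $p=2$, the spaces $V_M$ are nested, and $\dim V_M=M^d$. For each $\rho>0$ there are $C_1,\theta_1>0$ such that

$$|f-h|_M\le e^{C_1\lambda(M)}\|A(f)-A(h)\|_{\mathcal Y}^{\theta_1} \tag{8}$$

for all $M$ and all $f,h\in\mathcal X_1$ with $\|f\|_2,\|h\|_2\le\rho$.

### 3.2 Expanding neural network regularization algorithm

We use an objective that ignores residuals below $\delta+\beta_k$:

$$J_k(\phi)=\big(\|A(\phi)-g^\delta\|_{\mathcal Y}-\delta-\beta_k\big)_++\beta_k\mathcal R(\phi).$$

Tolerances of this kind have been studied in Tikhonov regularization [15]. Here the tolerance bounds $\mathcal R$ along the whole expansion, whatever the ratio $\delta/\beta_k$.

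**Algorithm 1.** Fix $\tau>1$. For $k=1,2,\dots$:

1. Choose $f_k^\delta\in\mathcal N_k$ with $J_k(f_k^\delta)\le\inf_{\mathcal N_k}J_k+\beta_k^2$.
2. Stop if $\beta_k\le\sqrt\delta$ and $\|A(f_k^\delta)-g^\delta\|_{\mathcal Y}\le\tau\delta$.

We denote the stopping index by $k(\delta)$, the output by $f^\delta$, and the terminal architecture by $(N(\delta),L(\delta))$. Under Assumption 3 the inputs are chosen as follows.

**Assumption 5 (Expansion schedule).** All radii are $r_k=1$. The sequences $N_k,L_k$ are nondecreasing, with $N_1,L_1\ge n_s$, $N_1^2L_1\ge C_*$ and $N_kL_k\to\infty$. The ratios $N_{k+1}/N_k$ and $L_{k+1}/L_k$ are bounded. With $b(M)=\log(2M/\omega_M)$, we set

$$M_k=\max\{M:\ C_*M^d\le\mathcal C_{b(M)}(N_k,L_k)\},\qquad \beta_k=(\omega_{M_k}M_k^{-s})^\theta. \tag{9}$$

The set in (9) is a nonempty finite initial segment of the positive integers, and $M_k\uparrow\infty$. Either the width or the depth may stay fixed. No norm of $f^\dagger$ enters the algorithm.

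### 3.3 Convergence analysis

We first state the general result, which does not depend on the activation function or the domain.

**Theorem 2.** *Under Assumptions 1 and 2, the following hold.*

**(a) Existence.** *The iterates exist for every $k$ and every $\delta>0$.*

**(b) Finite termination.** *The algorithm stops no later than the first $k$ with*

$$\beta_k\le\min\{\sqrt\delta,\ (\tau-1)\delta/(1+E)\}.$$

**(c) Convergence.** *As $\delta\to0$, we have $A(f^\delta)\to g$. If (1) has only one solution, or if $\limsup_ke_k\le\mathcal R(f^\dagger)$, then $f^\delta\rightharpoonup f^\dagger$ in $\mathcal X_1$. In the second case $\mathcal R(f^\delta)\to\mathcal R(f^\dagger)$, and the convergence is strong if $\mathcal X_1$ is uniformly convex and $\mathcal R$ is a positive power of its norm.*

**Remark 1 (Relation to [7]).** Under Assumptions 1, 3 and 4 of [7], take $\beta_k=c_0\mathcal E_{N_k,L_k}^\theta$. Let $r_k$ be their radius bound if one is available, and $r_k=\infty$ otherwise. Their approximants make (6) bounded. Theorem 2 then gives their weak convergence and their termination level $\mathcal E_{N,L}^\theta\asymp\delta$, with no target architecture as input.

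If $c_0\ge L_A$ and $\mathcal R=\|\cdot\|_{\mathcal X_1}$, then $e_k\to\mathcal R(f^\dagger)$. The convergence is then strong in both $L^p$ and $W^{1,p}$, at the same order of architecture.

The main theorem shows how much smaller the architecture can be.

**Theorem 3.** *Let Assumptions 1, 3 and 5 hold.*

**(a) Strong convergence and architecture control.** *Algorithm 1 terminates for every $\delta>0$. As $\delta\to0$, we have $\|f^\delta-f^\dagger\|_{\mathcal X_1}\to0$ and*

$$\mathcal C_\ell\big(N(\delta),L(\delta)\big)\lesssim M(\delta)^d. \tag{10}$$

**(b) Adaptive rate.** *Let also Assumption 4 hold, with $m=0$. Suppose that, for some $t>s$, we have $f^\dagger\in H^t$, $\|f^\dagger-P_Mf^\dagger\|_2\lesssim M^{-t}$, and $N_k,L_k\ge n_t$ for large $k$. Then*

$$\|f^\delta-f^\dagger\|_2\lesssim M(\delta)^{-t}.$$

**(c) Sharpness.** *Let Assumption 4 hold. Take an orthonormal sequence $(v_j)$ whose first $M^d$ elements span $V_M$ for each $M$. With independent $\xi_j$ uniformly distributed on $[-1,1]$, put*

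$$f_\xi=\sum_{M\ge1}e^{-\lambda(M)}\sum_{(M-1)^d<j\le M^d}\xi_jv_j .$$

*For each $\rho>0$ there is $c>0$ such that, almost surely, the following holds for all sufficiently small $\delta$. If $N\ge2$ and $\phi\in\mathcal N(N,L,r)$ satisfies $\|\phi\|_2\le\rho$ and $\|A(\phi)-A(f_\xi)\|_{\mathcal Y}\le(\tau+1)\delta$, then*

$$\mathcal C_\ell(N,L)\ge cM(\delta)^d\ \text{ if } r=1,\qquad NL\ge cM(\delta)^{d/2}\ \text{ for every } r\le\infty. \tag{11}$$

The condition on $N_k,L_k$ in (b) holds for every $t$ if both sequences are unbounded. In case (E), estimate (10) forces $\log N\lesssim\ell$, so it is exactly (2) with $n(\delta)=M(\delta)^d$. For $f^\dagger=f_\xi$, parts (a) and (c) give the following laws almost surely.

- **Fixed depth.** $N(\delta)\asymp M(\delta)^{d/2}$. No other shape and no choice of weights gives a smaller order of $NL$.
- **Fixed width.** $L(\delta)\asymp\min\{M(\delta)^d,\ \ell^{1/2}M(\delta)^{d/2}\}$.

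**Remark 2.** A sharper analysis of Algorithm 2 in [7] could not give (10). Its stopping test implies $c_0\mathcal E_{N,L}^\theta\mathcal R(f^\delta)\le\tau\delta$, and $\liminf\mathcal R(f^\delta)\ge\mathcal R(f^\dagger)$. If $\mathcal R(f^\dagger)>0$, it therefore has to expand until $\mathcal E_{N,L}^\theta\lesssim\delta$.

We now prove the two theorems.

*Proof of Theorem 2.* **(a) Existence.** We have $0\le\inf_{\mathcal N_k}J_k\le J_k(\phi_k)<\infty$, and the minimization tolerance $\beta_k^2$ is positive.

**(b) Finite termination.** Since $\|A(\phi_k)-g^\delta\|-\delta\le\|A(\phi_k)-g\|$, we have $J_k(f_k^\delta)\le J_k(\phi_k)+\beta_k^2\le\beta_ke_k$. Both terms of $J_k$ are nonnegative, so

$$\mathcal R(f_k^\delta)\le e_k,\qquad \|A(f_k^\delta)-g^\delta\|_{\mathcal Y}\le\delta+(1+E)\beta_k. \tag{12}$$

The second inequality proves (b).

**(c) Convergence.** The stopping rule gives $\|A(f^\delta)-g\|\le(\tau+1)\delta$. It also gives $k(\delta)\to\infty$, because $\beta_{k(\delta)}\le\sqrt\delta$. By (12) and coercivity, the outputs are bounded. Every sequence $\delta_n\to0$ thus has a subsequence along which $f^{\delta_n}\rightharpoonup f^*$, and weak continuity yields $A(f^*)=g$.

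If the solution is unique, then $f^*=f^\dagger$. If $\limsup e_k\le\mathcal R(f^\dagger)$, then

$$\mathcal R(f^\dagger)\le\mathcal R(f^*)\le\liminf\mathcal R(f^{\delta_n})\le\limsup\mathcal R(f^{\delta_n})\le\mathcal R(f^\dagger).$$

Hence $f^*=f^\dagger$ and the values of $\mathcal R$ converge. Since the sequence was arbitrary, these limits hold as $\delta\to0$. In a uniformly convex space, weak convergence and convergence of the norms imply strong convergence. ∎

*Proof of Theorem 3.* **(a) Strong convergence and architecture control.** For large $k$, let $\phi_k$ be given by Theorem 1 with $f=f^\dagger$, $M=M_k$ and $b=b(M_k)$. For the remaining $k$ take $\phi_k=0$. Then $\phi_k\to f^\dagger$ in $\mathcal X_1$. Since $e^{-b(M)}\le\omega_M$, estimates (5) and (7) give, for large $k$,

$$\|A(\phi_k)-g\|_{\mathcal Y}\le L_A(2\varepsilon_{M_k})^\theta\beta_k\le\beta_k. \tag{13}$$

Thus $e_k\to\mathcal R(f^\dagger)$, and Theorem 2 gives termination and strong convergence.

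Let $\delta$ be small, and let $M_*$ be the least $M$ with

$$(\omega_MM^{-s})^\theta\le\delta\min\{1,(\tau-1)/(1+E)\}.$$

In both cases (E) and (P), we have $M_*\asymp M(\delta)$ and $b(M_*)\asymp\ell$. Let $k_*$ be the first index with $M_{k_*}\ge M_*$. Then $k_*>1$, and $k(\delta)\le k_*$ by Theorem 2(b). Definition (9) gives

$$\mathcal C_{b(M_*)}(N_{k_*-1},L_{k_*-1})<C_*M_*^d .$$

One expansion step changes the capacity by a bounded factor, and so does replacing $b(M_*)$ by $\ell$. This proves (10).

**(b) Adaptive rate.** Choose $\phi_k$ from Theorem 1 with $t$ in place of $s$. This is possible with the same $M_k$, because $C_*$ does not depend on the smoothness. For large $k$, the error $z_k=\phi_k-f^\dagger$ satisfies

$$\|z_k\|_2\lesssim M_k^{-t},\qquad |z_k|_{M_k}\le\omega_{M_k},\qquad \|A(\phi_k)-g\|_{\mathcal Y}\le\beta_k .$$

Splitting $f^\dagger$ into $P_Mf^\dagger$ and the remainder gives, for all $u\in L^2$ and all $M$,

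$$|\langle f^\dagger,u\rangle|\lesssim|u|_M+M^{-t}\|u\|_2. \tag{14}$$

Let $k=k(\delta)$. From $\beta_k\le\sqrt\delta$ we get $M_k\gtrsim M(\delta)$. By (12) and (14),

$$\|f^\delta\|_2^2-\|f^\dagger\|_2^2\le\|z_k\|_2^2+2\langle f^\dagger,z_k\rangle+\beta_k\lesssim M_k^{-2t}+\omega_{M_k}+\sqrt\delta\lesssim M(\delta)^{-2t}.$$

Put $u=f^\delta-f^\dagger$, and let $M$ be the largest integer with $C_1\lambda(M)\le\theta_1\ell/2$. Then $M\asymp M(\delta)$, and (8) gives $|u|_M\lesssim\delta^{\theta_1/2}$. Using (14) again,

$$\|u\|_2^2=\|f^\delta\|_2^2-\|f^\dagger\|_2^2-2\langle f^\dagger,u\rangle\lesssim M(\delta)^{-2t}+M(\delta)^{-t}\|u\|_2 .$$

The rate follows.

**(c) Sharpness.** By (4), $\|v\|_{H^1}\lesssim M^2\|v\|_2$ on $V_M$. The series for $f_\xi$ therefore converges in $H^1$, uniformly in $\xi$. We enlarge $\rho$ so that $\|f_\xi\|_2\le\rho$ for all $\xi$. Fix $q>2$ with $H^1\hookrightarrow L^q$. By duality,

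$$|u|_M\lesssim M^2\|u\|_{q'}. \tag{15}$$

Write $\lambda=\lambda(M)$ and $\epsilon_M=e^{-2\lambda}/2$, and let $c'\in(0,1]$. Let $\mathcal U_M$ consist of the networks with $\|\phi\|_2\le\rho$ that lie in a class of one of two kinds:

- $\mathcal N(N,L,1)$ with $N\ge2$ and $\mathcal C_\lambda(N,L)\le c'M^d$;
- $\mathcal N(N,L,\infty)$ with $N\ge2$ and $N^2L^2\le c'M^d$.

In both cases $N,L\le M^d$. So there are at most $2M^{2d}$ classes, and $\log(NL)\lesssim\lambda$.

For the first kind, Lemma 1(i) gives an $\epsilon_M$-net of log-cardinality

$$\lesssim N^2L(L\log N+\lambda)\lesssim\lambda\,\mathcal C_\lambda(N,L)\le c'\lambda M^d .$$

For the second kind, we have $\|\phi-[\phi]_T\|_{q'}^{q'}\le\rho^2T^{q'-2}$ with $q'<2$. By (15), some $T\ge1$ with $\log T\lesssim\lambda$ ensures $|\phi-[\phi]_T|_M\le\epsilon_M/2$. Lemma 1(ii) with radius $\epsilon_M/2$ again gives log-cardinality $\lesssim c'\lambda M^d$.

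Hence $\mathcal U_M$ is covered by at most $2M^{2d}\exp(Cc'\lambda M^d)$ balls of radius $\epsilon_M$ in the seminorm $|\cdot|_M$, with $C$ independent of $c'$ and $M$. Fix $c'$ with $Cc'\le1/2$.

If $f_\xi$ lies within $2\epsilon_M$ of a given centre, each of $\xi_1,\dots,\xi_{M^d}$ is confined to an interval of length at most $4\epsilon_Me^{\lambda}=2e^{-\lambda}$. This has probability at most $e^{-\lambda M^d}$. The probability that it happens for some centre is at most $2M^{2d}e^{-\lambda M^d/2}$, which is summable in $M$. By the Borel–Cantelli lemma, almost surely

$$|f_\xi-\phi|_M>\epsilon_M\qquad\text{for all large } M\text{ and all }\phi\in\mathcal U_M .$$

Given small $\delta$, let $M$ be the largest integer with $e^{C_1\lambda(M)}((\tau+1)\delta)^{\theta_1}\le\epsilon_M$. Then $\lambda(M)\asymp\ell$ and $M\asymp M(\delta)$. By (8), a network as in the statement satisfies $|f_\xi-\phi|_M\le\epsilon_M$. It therefore lies outside $\mathcal U_M$, which proves (11). ∎

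## 4 Examples

We verify the assumptions for the three problems considered in [7]. In the first two, $\mathcal Y=L^2$. One may take either $\mathcal X_1=L^2$ with any $f^\dagger\in L^2$, or $\mathcal X_1=H^1$ with $f^\dagger\in H^2$.

**Example 1 (Gaussian deconvolution).** Let $Af(x)=c_\varsigma\int_\Omega e^{-|x-y|^2/(2\varsigma^2)}f(y)\,dy$ with $\varsigma,c_\varsigma>0$.

*Verification.* Put $w(x)=e^{-|x|^2/(2\varsigma^2)}$ and $V_M=\operatorname{span}\{wx^\alpha:\max_i\alpha_i<M\}$. A polynomial $P$ of degree less than $M$ on $(0,1)$ satisfies $\|\sqrt{x(1-x)}P'\|_2\le M\|P\|_2$, by the Legendre equation, and $\|P'\|_2\lesssim M^2\|P\|_2$ [16]. Since $w$, $1/w$ and $\nabla w$ are bounded, (4) follows. Expanding $e^{x\cdot y/\varsigma^2}$ gives

$$Au=c_\varsigma\sum_\alpha\frac{\langle u,wx^\alpha\rangle}{\varsigma^{2|\alpha|}\alpha!}\,wx^\alpha .$$

Separating the terms with $\max_i\alpha_i<M$, we find $\|Au\|_2\lesssim|u|_M+\varsigma^{-2M}\|u\|_2/M!$. This is (7) with $\theta=1$, $c_1=1/2$ and $\lambda(M)=M\log(eM)$.

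Conversely, a unit vector $v=w\sum c_\alpha x^\alpha\in V_M$ has $\sum|c_\alpha|\le e^{CM}$. To see this, expand $v/w$ in shifted Legendre polynomials, whose absolute coefficient sums are at most $6^j$ in degree $j$. The series for $Au$ now gives

$$|u|_M\le e^{CM}\max_{\max_i\alpha_i<M}|\langle u,wx^\alpha\rangle|\le e^{C'\lambda(M)}\langle Au,u\rangle^{1/2}.$$

This proves (8) with $\theta_1=1/2$, and also injectivity. Thus $M(\delta)=\ell/\log\ell$. The projection estimate in Theorem 3(b) holds for every $f^\dagger\in H^t$, by polynomial approximation of $f^\dagger/w$ [16].

**Example 2 (Backward heat conduction).** Let $A=e^{T\Delta}$, where $T>0$ and $\Delta$ is the Dirichlet Laplacian.

*Verification.* Let $V_M$ be spanned by the eigenfunctions $\prod_i\sin(\pi j_ix_i)$ with $1\le j_i\le M$. Then (4) holds with $B=3\pi/2$, and

$$\|Au\|_2\le|u|_M+e^{-\pi^2TM^2}\|u\|_2,\qquad |u|_M\le e^{d\pi^2TM^2}\|Au\|_2 .$$

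So $\lambda(M)=M^2$ and $M(\delta)=\ell^{1/2}$. Theorem 3(b) applies to $f^\dagger$ in the domain of $(-\Delta)^{t/2}$.

In both examples $\|v\|_{H^t}\lesssim M^{2t}\|v\|_2$ on $V_M$, so the solutions $f_\xi$ attaining the lower bounds belong to $C^\infty(\overline\Omega)$. The nonlinear operators $f\mapsto\exp(-Af)$ satisfy the same assumptions, because $A$ maps $L^2$ compactly into $C(\overline\Omega)$.

**Table 1.** Results for $d=2$. The two middle columns give sharp orders.

| Problem | $NL$ in [7], $f^\dagger\in C^2$ | $N$ at fixed depth | $L$ at fixed width | Error in Theorem 3(b) |
|---|---|---|---|---|
| Deconvolution | $O(\delta^{-1}\ell^2)$ | $\ell/\log\ell$ | $\ell^{3/2}/\log\ell$ | $(\ell/\log\ell)^{-t}$ |
| Backward heat | $O(\delta^{-1}\ell^2)$ | $\ell^{1/2}$ | $\ell$ | $\ell^{-t/2}$ |

**Remark 3 (Optimality of the rates).** In these two linear examples, the proof of Theorem 3(b) is uniform on balls of the stated smoothness spaces, and no method has a better order there. Indeed, the span of $(2M)^d$ disjointly supported rescaled copies of a smooth bump contains some $u\perp V_M$ with $\|u\|_2=M^{-t}$. Its smoothness norm is $O(1)$. For a suitable $M\asymp M(\delta)$, estimate (7) gives $\|Au\|_2\le\delta$, so the data $g^\delta=0$ cannot distinguish $u$ from $-u$.

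**Example 3 (Electrical impedance tomography).** Let $d=2$, $f^\dagger\in C^2(\overline\Omega)$ and $0<c_2<\min f^\dagger$. Let $A(f)$ be the Dirichlet-to-Neumann map of the conductivity $\max\{f,c_2\}$, with $\mathcal Y=\mathcal L(H^{1/2}(\partial\Omega),H^{-1/2}(\partial\Omega))$. Take $\mathcal X_1=W^{1,p}$ with $p>4$.

*Verification.* The operator is Lipschitz on bounded subsets of $L^\infty$. It is therefore weakly continuous on $\mathcal X_1$, by compact embedding. The solution is unique by [17]. The Gagliardo–Nirenberg inequality $\|u\|_\infty\lesssim\|u\|_p^{1-2/p}\|u\|_{W^{1,p}}^{2/p}$ gives case (P) with $V_M=\{0\}$, $a=0$, $s=2$ and $\theta=1-2/p$. Since $N^2L^2\lesssim\ell\,\mathcal C_\ell(N,L)$, Theorem 3(a) yields strong convergence in $W^{1,p}$ with

$$N(\delta)L(\delta)\lesssim\ell^{1/2}\delta^{-p/(2p-4)} .$$

The exponent $p/(2p-4)$ is below $1$ and tends to $1/2$ as $p\to\infty$. The corresponding result in [7] is weak convergence in $W^{1,3}$ with $NL=O(\delta^{-1}\ell^2)$.

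## 5 Conclusions

For exponentially smoothing operators, the terminal size of an expanding network is governed by the number of modes visible above the noise. We determined this size up to constants for all shapes of the network, and attained it with unit parameter radius, strong convergence and adaptive rates.

As in [7], the analysis assumes that the nonconvex subproblems are solved globally, here up to a tolerance, and it does not bound the cost of training. We do not claim sharpness in case (P). In particular, the optimal architecture for electrical impedance tomography remains open.

## Appendix A. Proof of Theorem 1

The network is the sum of a spline approximation and a correction by bubble functions. Correcting moments by bubbles is an idea from mixed finite elements [18]. The implementation adapts several known devices: storage of $N^2L$ real numbers [19], digit extraction [8, 10, 20], the exchange of weight size for depth [14], and approximate multiplication [13, 21]. The additional requirement here is that stored coefficients multiply the bubbles *exactly*, since the network may be too small to approximate a product to the required accuracy.

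Fix $N\ge2$ and $L\ge1$. Call a map *economical* if it has a ReLU realization of width at most $KN$ and depth at most $KL$, with biases bounded by $N^{KL}$ and weight matrices $W_l$ satisfying

$$\prod_lB_l\le N^{KL},\qquad B_l:=\max\{1,\max_{i,j}|(W_l)_{ij}|\}.$$

The integer $K$ may depend on fixed parameters, such as $d$, $p$, $B$ and the spline degree. It must not depend on $N$, $L$, the mesh size, the accuracy or the function being approximated.

Values can be carried through layers by $z=\sigma(z)-\sigma(-z)$. Hence compositions and juxtapositions of boundedly many economical maps are economical. So is a chain of $O(L)$ blocks of bounded depth and width $O(N)$, with weights $N^{O(1)}$ and biases $(NL)^{O(1)}$. Multiplication by a constant of size $(NL)^{O(1)}$ is also allowed, since $2NL\le N^{3L}$.

**Lemma 2 (Unit radius).** *A scalar economical map on $\overline\Omega$ belongs to $\mathcal N(4KN,4KL,1)$.*

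*Proof.* Put $\Pi_l=N^{KL}B_1\cdots B_l$. Divide $W_1$ by $\Pi_1$, each later $W_l$ by $B_l$, and the $l$-th bias by $\Pi_l$. All parameters now lie in $[-1,1]$. By homogeneity, the new output $y$ is the original one divided by a number $\Pi\le N^{2KL}$.

Form $N$ copies of each of $\sigma(y)$ and $\sigma(-y)$. A further layer in which each neuron sums the copies of one sign multiplies both values by $N$. After $2KL$ such layers, the output weights $\pm\Pi N^{-2KL}$ restore the original function. ∎

For each coordinate $i$, consider at most $G$ closed intervals $I_{i,0},I_{i,1},\dots\subset[-\kappa,\kappa]$, whose lengths and mutual distances are at least $(\kappa G^2)^{-1}$. Here $\kappa$ is a fixed parameter. Let $u_{i,n}$ be the symmetric tent of height one supported on $I_{i,n}$. Let $F:[0,1]^d\to[0,1]$ be economical and vanish whenever one of its arguments vanishes. For a multi-index $j$, put

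$$I_j=\prod_iI_{i,j_i},\qquad F_j(x)=F\big(u_{1,j_1}(x_1),\dots,u_{d,j_d}(x_d)\big).$$

**Lemma 3 (Storage of coefficients).** *If $G^d\le\mathcal C_b(N,L)$ and $|c_j|\le1$, there are $\tilde c_j$ with $|\tilde c_j-c_j|\le e^{-b}$ such that $\sum_j\tilde c_jF_j$ is economical.*

*Proof.* The construction preserves zero coefficients. Treating positive and negative parts separately, we may therefore assume $c_j\in[0,1]$.

*Step 1: univariate functions.* Since $d\ge2$, we have $G\le2NL$. Consider a continuous piecewise linear function that has $O(G)$ knots in $[-\kappa,\kappa]$, is constant on its unbounded pieces, and has values and slopes of size $(NL)^{O(1)}$. It can be written as

$$a_0+\Gamma\sum_na_n\sigma(x-t_n),\qquad |a_n|\le1\ \ (n\ge1),\quad \Gamma=(NL)^{O(1)}.$$

Evaluating $N$ terms per layer shows that it is economical. In particular,

$$S(x)=F\Big(\sum_nu_{1,n}(x_1),\dots,\sum_nu_{d,n}(x_d)\Big)$$

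is economical. It equals $F_j$ on $I_j$ and vanishes outside these boxes.

*Step 2: labels.* Put $D=\lceil b/\log N\rceil$ and $H=\max\{1,\lfloor L/D\rfloor\}$. By (3), $G^d\le N^2L(1+L/D)\le3N^2LH$. Hence the integers

$$R_1=\lceil(3L)^{1/d}\rceil,\qquad R_2=R_3=\lceil N^{1/d}\rceil,\qquad R_4=\lceil H^{1/d}\rceil$$

have product at least $G$. Write each $j_i$ in this mixed radix, with digits $0\le j_{i,\iota}<R_\iota$, and set

$$y_\iota(j)=\sum_{i=1}^dj_{i,\iota}R_\iota^{i-1}\in\{0,\dots,R_\iota^d-1\},\qquad\iota=1,\dots,4.$$

The four labels determine $j$, and their ranges have sizes $O(L)$, $O(N)$, $O(N)$ and $O(H)$. Each label is a sum of functions of one coordinate. By Step 1, there are economical functions $Y_\iota$ equal to $y_\iota(j)$ on $I_j$.

*Step 3: exact lookup.* For an economical $Z$ with values in $[0,1]$ and an array $\vartheta_\alpha\in[0,1]$ indexed by the first three labels, define

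$$\mathcal T_\vartheta[Z]=\sum_{\alpha_1,\alpha_2}\sigma\Big(\sum_{\alpha_3}\vartheta_\alpha\,\sigma\big(Z-|Y_3-\alpha_3|\big)-|Y_1-\alpha_1|-|Y_2-\alpha_2|\Big).$$

For fixed $\alpha_1$, this takes three layers of width $O(N)$ with bounded weights. Processing the $O(L)$ values of $\alpha_1$ in succession shows that $\mathcal T_\vartheta[Z]$ is economical. It vanishes where $Z=0$. On $I_j$ the labels are integers, so there it equals $\vartheta_{(y_1(j),y_2(j),y_3(j))}Z$.

If $H=1$, the first three labels determine $j$. Storing the $c_j$ in $\vartheta$ gives $\mathcal T_\vartheta[S]=\sum_jc_jF_j$, as required.

*Step 4: several coefficients per weight.* Let $H>1$. Round $c_j$ down to a number $\tilde c_j<1$ with $D$ digits in base $N$. The error is at most $N^{-D}\le e^{-b}$. For each $\alpha$, concatenate the digit strings belonging to $y_4=0,\dots,R_4^d-1$, using zeros for unused labels. This gives digits $a_1,\dots,a_{n_*}$ with $n_*=R_4^dD\le2^dL$. Store them as

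$$\vartheta_\alpha=\sum_{n=1}^{n_*}2a_n(2N)^{-n}\in[0,1).$$

Starting from $z_0=\mathcal T_\vartheta[1]$, compute for $1\le n\le n_*$ and $1\le i<N$

$$\chi_{n,i}=\sigma(2Nz_{n-1}-2i+1)-\sigma(2Nz_{n-1}-2i),\qquad z_n=2Nz_{n-1}-2\sum_i\chi_{n,i}.$$

Everywhere $0\le\chi_{n,i}\le1$. On $I_j$, induction gives $2Nz_{n-1}\in[2a_n,2a_n+1)$. So $\chi_{n,i}$ equals $1$ there for $i\le a_n$, and $0$ otherwise. It follows that

$$\sum_{h=0}^{R_4^d-1}\sum_{t=1}^DN^{-t}\sum_{i=1}^{N-1}\sigma\big(S-1+\chi_{hD+t,i}-|Y_4-h|\big)$$

equals $\tilde c_jS$ on $I_j$ and vanishes where $S=0$. Each of the $O(L)$ digits takes a bounded number of layers of width $O(N)$, with weights $N^{O(1)}$. The sum is therefore economical. ∎

**Lemma 4 (Moment correction).** *There is $C_2=C_2(d,B)$ with the following property. Let $b\ge\log(2M)$, $\mathcal C_b(N,L)\ge C_2M^d$ and $\|w\|_p\le M$. Then some economical $\psi$ satisfies*

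$$|w-\psi|_M\le e^{-b}\|w\|_p,\qquad\|\psi\|_p\lesssim\|w\|_p,\qquad\|\nabla\psi\|_p\lesssim M^2\|w\|_p .$$

*Proof.* Assume $w\ne0$. Put $\mu=2^{-d}/(d+1)$ and $G=\kappa_0M$, where $\kappa_0\ge4\pi dB(1+1/\mu)$ is a fixed positive integer. Divide each axis at the points $\sin^2(\pi n/(2G))$, $0\le n\le G$. The $n$-th interval has length

$$h_n=\sin\frac{\pi}{2G}\,\sin\frac{\pi(2n-1)}{2G}.$$

For every $x$ in this interval,

$$G^{-2}\le h_n\le\frac\pi G\Big(\sqrt{x(1-x)}+\frac1G\Big).$$

Let $\bar v$ denote the cellwise average of $v$ on the tensor mesh. The one-dimensional Poincaré inequality in each direction, together with (4), gives

$$\|v-\bar v\|_{p'}\le\pi dB\kappa_0^{-1}\|v\|_{p'},\qquad v\in V_M. \tag{16}$$

Take the middle halves of the mesh intervals as the $I_{i,n}$, and let $F(z)=\min_iz_i$. Each cell $Q_j$ then carries a bubble $F_j$ with mean value $\mu$. Define $Uz=\mu^{-1}\sum_j\bar z|_{Q_j}F_j$. Then $\|Uz\|_p\le\|z\|_p/\mu$, and $z-Uz$ has mean zero on every cell. Hence $\int(z-Uz)v=\int(z-Uz)(v-\bar v)$, and (16) yields

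$$|z-Uz|_M\le\tfrac14\|z\|_p .$$

Set $w_0=w$. By the Hahn–Banach theorem, there is $w_{n+1}\in L^p$ with the same moments on $V_M$ as $w_n-Uw_n$ and with $\|w_{n+1}\|_p\le\|w_n\|_p/4$. By telescoping,

$$\psi_0=U\sum_{n\ge0}w_n=\sum_jc_jF_j$$

satisfies $|w-\psi_0|_M=0$. Moreover, $\|\psi_0\|_p\le2\|w\|_p/\mu$ and $|c_j|\le\Gamma:=2\mu^{-1}G^{2d}\|w\|_p$.

Apply Lemma 3 to the coefficients $c_j/\Gamma$, with accuracy parameter $b'=b+\log(2\mu^{-1}G^{2d})$. Since $b'\lesssim b$, its hypothesis holds if $C_2$ is large. Multiplying by $\Gamma\le(NL)^{O(1)}$ gives an economical bubble sum $\psi$ with $\|\psi-\psi_0\|_\infty\le e^{-b}\|w\|_p$. This proves the first two estimates. Scaling on each cell gives $\|\nabla\psi\|_p\lesssim G^2\|\psi\|_p$, which proves the third. ∎

We next recall standard spline quasi-interpolation [22, 23]. Let $\mathsf B_q$ be the centred cardinal B-spline of degree $q\ge2$. There are linear operators $\mathcal Q_Gf=\sum_jc_j(f)\prod_i\mathsf B_q(Gx_i-j_i)$ on $L^p(\Omega)$ such that

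$$|c_j(f)|\lesssim G^{d/p}\|f\|_p,\qquad\|f-\mathcal Q_Gf\|_{W^{i,p}}\lesssim G^{i-t}\|f\|_{W^{t,p}} \tag{17}$$

for $i\in\{0,1\}$ and $i\le t\le q+1$. They are obtained by extending $f$ to $\mathbb R^d$ and applying a local polynomial-reproducing quasi-interpolant. Noninteger $t$ follows by interpolation.

**Lemma 5 (Spline emulation).** *Let $R=d+q+3$, $G\ge\max\{4,\|f\|_p\}$ and $G^d\le\mathcal C_{R\log G}(N,L)$. Then some economical $\phi_0$ satisfies $\|\mathcal Q_Gf-\phi_0\|_{W^{1,\infty}}\lesssim G^{-q-1}$.*

*Proof.* On $[0,1]$, let $\zeta(t)=t(1-t)$, let $\hat\zeta$ be its piecewise linear interpolant on $N^{-1}\mathbb Z$, and let $Z(t)=\operatorname{dist}(Nt,2\mathbb Z)$. Then $\zeta=\hat\zeta+N^{-2}\zeta\circ Z$. Iterating $n=3RL$ times shows that

$$\mathsf s(t):=t-\sum_{i=0}^{n-1}N^{-2i}\hat\zeta(Z^{\circ i}(t))=t^2+N^{-2n}\zeta(Z^{\circ n}(t)).$$

Thus $\mathsf s$ is economical and is the piecewise linear interpolant of $t^2$ on $N^{-n}\mathbb Z$. In particular it is nondecreasing, and its error in $W^{1,\infty}$ is $O(N^{-n})=O(G^{-R})$.

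The map $(x,y)\mapsto\mathsf s((x+y)/2)-\mathsf s(|x-y|/2)$ sends $[0,1]^2$ into $[0,1]$ and vanishes when $xy=0$. It approximates $xy$ to $O(G^{-R})$ in the Lipschitz norm. By composing it $qd-1$ times, we approximate any product $\prod_i(z_i-a_i)_+^q$ with $a_i\ge0$ to the same order, by a function $F$ admissible in Lemma 3.

The truncated power formula and the symmetry of $\mathsf B_q$ give

$$\mathsf B_q(y)=\frac{((q+1)/2)^q}{q!}\sum_{i=0}^{q+1}(-1)^i\binom{q+1}{i}\Big(u(y)-\frac{2i}{q+1}\Big)_+^q,\qquad u(y)=\Big(1-\frac{2|y|}{q+1}\Big)_+ .$$

Keep the B-splines whose supports meet $\overline\Omega$, and split their indices into residue classes modulo $q+2$. Within one class, each direction has at most $G$ support intervals, separated by at least $1/G$. So $\mathcal Q_Gf$ is a bounded linear combination of sums of the type in Lemma 3, with exact products in place of $F$.

By (17), the coefficients are $O(G^{d+1})$. Normalize them, replace each product by its approximation $F$, and apply Lemma 3 with $b=R\log G$. The tents have slopes at most $G$, so the total error in $W^{1,\infty}$ is $O(G^{d+1}\cdot G\cdot G^{-R})=O(G^{-q-1})$. ∎

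*Proof of Theorem 1.* Take $q=\max\{2,\lceil s\rceil\}$. Let $K'$ and $K''$ be the constants $K$ of the networks in Lemmas 4 and 5. Only $K''$ depends on $s$. Put $n_s=16\max\{K',K''\}$ and

$$(N',L')=\Big(\Big\lfloor\frac N{8K'}\Big\rfloor,\Big\lfloor\frac L{8K'}\Big\rfloor\Big),\qquad(N'',L'')=\Big(\Big\lfloor\frac N{8K''}\Big\rfloor,\Big\lfloor\frac L{8K''}\Big\rfloor\Big).$$

By the scaling property of the capacity, we can choose $C_*$, independently of $s$, so that the hypotheses imply $\mathcal C_b(N',L')\ge C_2M^d$. Since $b\ge\log(2M)$, they also imply $\mathcal C_{R\log(2M)}(N'',L'')\ge(c_sM)^d$ for some $c_s\in(0,1]$.

For large $M$, Lemma 5 therefore applies with $(N'',L'')$ and $G=\lfloor c_sM\rfloor$. The remainder $w=f-\phi_0$ satisfies

$$\|w\|_p\le\|f-\mathcal Q_Gf\|_p+O(G^{-q-1})=o(M^{-s}),$$

by (17) and the density of $W^{q+1,p}$ in $W^{s,p}$. If $s\ge2$, then also $\|w\|_{W^{1,p}}=O(M^{-1})$. These bounds are independent of $N$, $L$ and $b$. With $O$ in place of $o$, they are uniform on bounded subsets of $W^{s,p}$.

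Apply Lemma 4 to $w$ with $(N',L')$, and put $\phi=\phi_0+\psi$. This gives (5). If $s\ge2$, it also gives

$$\|f-\phi\|_{W^{1,p}}\lesssim\|w\|_{W^{1,p}}+M^2\|w\|_p\to0 .$$

By Lemma 2, both summands have unit radius, width at most $N/2$ and depth at most $L/2$. Running them in parallel and adding their outputs through one further layer shows that $\phi\in\mathcal N(N,L,1)$. ∎

## Appendix B. Proof of Lemma 1(ii)

We combine Dudley's sampling argument [24] with the layerwise counting of [20]. We use the following bound [20, Lemma 17]: if $n\ge W$, then $n$ polynomials of degree at most $D$ in $W$ variables produce at most $2(2enD/W)^W$ patterns of positivity. Padding the list shows that $2(2enD)^W$ is a bound for every $n\ge1$.

Suppose that $\mathsf K\ge2$ truncated networks have mutual $L^2$ distances greater than $\epsilon$. Their $L^1$ distances then exceed $\epsilon^2/(2T)$. A uniform random point $(x,y)\in\Omega\times(-T,T)$ therefore lies between two given graphs with probability at least $\epsilon^2/(4T^2)$. By a union bound over pairs, there are $n=\lceil8T^2\epsilon^{-2}\log\mathsf K\rceil$ points for which the $\mathsf K$ patterns $(\mathbf 1_{\phi(x_i)>y_i})_{i\le n}$ are distinct.

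Fix the depth and pad all hidden layers to width $N$, so that there are $W\lesssim N^2L$ parameters. Suppose that the activation patterns of the earlier layers at these points are fixed. Then the inputs to the next layer are at most $nN$ polynomials in the parameters, of degree at most $L+1$. The same holds for the outputs minus $y_i$. Multiplying over the layers and summing over the depths gives

$$\mathsf K\le L\big(2(2enN(L+1))^W\big)^{L+1}.$$

Hence, with $\Lambda=CN^2L^2\ge1$,

$$\log\mathsf K\le\Lambda\log(NLT/\epsilon)+\Lambda\log(1+\log\mathsf K).$$

Since $\Lambda\log(1+x)\le x/2+\Lambda\log(2\Lambda)$, we obtain $\log\mathsf K\lesssim N^2L^2\log(NLT/\epsilon)$. A maximal separated set is the required net. ∎
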